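\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\large\bfseries\filcenter}{\thesection.}{1ex}{}
\titleformat{\subsection}[runin]{\normalfont\normalsize\bfseries}{\thesubsection.}{1ex}{}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Not}[Thm]{Notations}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\eop}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A Short Proof of the Universal Entry-Wise Error Bound\\
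for Rank-One Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kir\'aly and Theran estimate one entry of a noisy, incomplete rank-one matrix
by a weighted average over paths, and assert that no unbiased estimator has
smaller variance. We give a short, self-contained proof of their formula and of
its optimality: among linear estimators, among all estimators under log-normal
noise, and among all estimators whose unbiasedness does not depend on the noise
law. The proof rests on one fact: the covariances between the estimator and the
observations are the logarithmic entries of another rank-one matrix. Two
examples show that optimality fails if no such qualification is made.
\end{abstract}

\section{Introduction}

In matrix completion, some entries of a low-rank matrix are measured and the
others have to be inferred. For rank one and multiplicative noise, \citet{KT13}
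treat one entry at a time. Each path of observed entries from its row to its
column gives an estimate of its logarithm. Their main result (a) finds the
average of these estimates with least variance (their Proposition~3.8), and
(b) asserts that this variance is a lower bound for every unbiased estimator
(their introduction and Remark~2.8).

Their proof of (a) uses the determinantal ideal, graph homology and a Lagrange
multiplier. For (b) they point to a universal Gr\"obner basis, without giving
the deduction. The closest later work is \citet{KT14}, which develops regression
matroids and makes (b) precise in three ways: for linear estimators, for
Gaussian noise (by sufficiency and completeness), and for unknown noise (by a
separate argument). Another approach identifies the optimal variance with an
effective resistance \citep{KEES03,BH08}. \citet{CXY24} take this approach for
additive matrices, and obtain optimality by proving that their estimator agrees
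with least squares.

The shortest route to (b) that we know from the literature is to make this
identification with least squares and then quote one theorem for each class of
competitors. These are the theorem of \citet{Ait35} for linear estimators; the
Cram\'er--Rao bound for Gaussian noise; \citet[Theorem~5]{Han22} for independent
noise, proved by tilting and the Cram\'er--Rao bound; and
\citet[Theorem~3.4]{PP22} for unrestricted noise, proved through Cauchy's
functional equation and automatic continuity. \citet{LW22} compare these results.

Our proof needs neither the identification nor any of these theorems. It consists
of:
\begin{itemize}
\item a description of paths by row and column sums, which replaces the algebra
by a one-line identity;
\item the observation that the equation for the optimal weights exhibits a second
rank-one matrix, with logarithm $h$;
\item a comparison of first-order terms when the true logarithmic matrix moves in
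the direction $h$. For linear estimators, independent noise and unrestricted
noise, this is one and the same polynomial identity.
\end{itemize}

The optimality statements are thus known, and several ingredients are classical.
The covariance criterion and the Gaussian computation are those behind the
Cram\'er--Rao bound \citep{Rao45}. Lemma~\ref{Lem:potential} is Kirchhoff's
voltage law, and perturbation in this direction appears in \citet{Han22} and
\citet{CXY24}. We also borrow the ideas of expanding along mixtures
\citep{vM47}, conditioning on single observations \citep{Haj68}, and testing
unbiasedness on finitely supported laws \citep{PP22}. What we have not seen
elsewhere is their combination into the replacement argument of
Section~\ref{sec:main}. It uses no densities, no truncation, and no regularity of
the estimator beyond measurability.

\section{The Combinatorics of Rank-One Completion}

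\subsection{Masks, graphs and paths}
Let $\Omega$ be the set of observed positions of an $(m\times n)$ matrix. The
\emph{completion graph} $G$ has the rows and columns as vertices and $\Omega$ as
edge set. We fix a target position $x=(s,t)$, observed or not. Unless stated
otherwise, row $s$ and column $t$ lie in the same component of $G$.

\begin{Def}
A real $(m\times n)$ matrix $a$ is \emph{additive} if $a_{ij}=u_i+v_j$ for some
vectors $u,v$. We use the same letter for its restriction to $\Omega$, a vector
in $\R^\Omega$.
\end{Def}
The additive matrices form a vector space. They are exactly the matrices
$(\log|A_{ij}|)$ with $A$ of rank one and without zero entries.

\begin{Def}
A \emph{path} is a vector $c\in\Z^\Omega$ whose entries sum to $1$ in row $s$ and
in column $t$, and to $0$ in every other row and column. We fix a maximal
linearly independent set of paths, and let $C$ be the matrix with these $p$ paths
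as columns.
\end{Def}
Record a walk in $G$ by counting an edge with $+1$ whenever it is crossed from
row to column, and with $-1$ whenever it is crossed the other way. Entering and
leaving a vertex contribute opposite signs. So a walk from $s$ to $t$ is a path,
and a path plus a closed walk is a path. As in
\citet[Notations~3.5 and Appendix~A]{KT13}, paths may therefore contain cycles;
Remark~\ref{Rem:variants} covers simple paths.

\subsection{Paths and additive matrices}
For a path $c$ and an additive matrix $a$,
\begin{equation}\label{eq:path}
c^\top a=\sum_i u_i\sum_j c_{ij}+\sum_j v_j\sum_i c_{ij}=u_s+v_t=a_x .
\end{equation}
Conversely, data on which all paths agree come from an additive matrix. We write
$\one$ for the all-ones vector in $\R^p$.

\begin{Lem}\label{Lem:potential}
Let $h\in\R^\Omega$ and $R\in\R$ satisfy $C^\top h=R\one$. Then $h$ extends to an
additive matrix with $h_x=R$.
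\end{Lem}
{\it Proof:} Every path is of the form $c=C\beta$. Summing over row $s$ gives
$\one^\top\beta=1$, so $c^\top h=R$. A closed walk is a difference of two paths,
so the signed sum of $h$ along it is zero. Choose a root in each component of
$G$. The signed sum $\varphi(z)$ of $h$ along a walk from the root to a vertex
$z$ is then well defined, and $h_{ij}=\varphi(j)-\varphi(i)$ for every edge
joining a row $i$ to a column $j$. This formula defines an additive extension,
and $h_x=c^\top h=R$ by \eqref{eq:path}.\eop

\section{The Path Estimate and Its Optimality}

\subsection{The noise model}
We use the model of \citet[Assumption~3.1]{KT13}. As there, bias and variance are
measured on the logarithmic scale.

\begin{Ass}\label{Ass:model}
We observe $b=a+\eps\in\R^\Omega$, where $a$ is an unknown additive matrix. The
$\eps_e$ are centered and uncorrelated, with known variances $0<\sigma_e<\infty$.
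\end{Ass}
The noise leaves the signs of $A$ intact, and the sign of $A_x$ is the product of
the observed signs along any walk from $s$ to $t$. We keep all signs fixed.

By a \emph{noise} we mean any centered random vector in $\R^\Omega$ whose entries
have finite, positive variances. An \emph{estimator} is a Borel function
$T:\R^\Omega\to\R$, which may depend on $\Omega$, $x$, $\sigma$ and the signs. It
is \emph{unbiased under} a noise $\eps'$ if $T(a+\eps')$ is integrable with mean
$a_x$ for every additive $a$. When no argument is shown, $T$ stands for $T(b)$.

\subsection{The estimator and the lower bound}\label{sec:main}
The following are the path kernel matrix and the path estimators of \citet{KT13}.

\begin{Not}
Let $S=\diag(\sigma)$ and $\Sigma=C^\top SC$. The columns of $C$ are independent,
so $\Sigma$ is positive definite. For $\alpha\in\R^p$ put
$X(\alpha)=b^\top C\alpha$, and let
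\[
R=\bigl(\one^\top\Sigma^{-1}\one\bigr)^{-1},\qquad
\alpha^*=R\,\Sigma^{-1}\one,\qquad X^*=X(\alpha^*).
\]
\end{Not}

\begin{Thm}\label{Thm:main}
Under Assumption~\ref{Ass:model}, the following hold.
\begin{enumerate}
\item[(i)] $X(\alpha)$ has mean $(\one^\top\alpha)\,a_x$ and variance
$\alpha^\top\Sigma\alpha$. Subject to $\one^\top\alpha=1$, the variance has the
unique minimizer $\alpha^*$, and $\Var(X^*)=R$.
\item[(ii)] Let $T$ be an estimator, and assume one of the following:
\begin{enumerate}
\item[(a)] $\eps$ is Gaussian, and $T$ is unbiased under $\eps$;
\item[(b)] $\eps$ has independent entries, and $T$ is unbiased under every noise
with independent entries;
\item[(c)] $T$ is unbiased under every noise.
\end{enumerate}
Then
\[
\Var(T)=R+\Var(T-X^*).
\]
In particular $\Var(T)\ge R$, with equality only if $T=X^*$ almost surely.
\end{enumerate}
\end{Thm}
Case (c) contains all linear unbiased estimators, since their means do not depend
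on the noise. The estimator $X^*$ is itself admitted in all three cases.

\medskip\noindent
{\it Proof:} (i) The mean is given by \eqref{eq:path}. The variance is
$\alpha^\top C^\top SC\alpha$, because $b$ has covariance matrix $S$. Since
$\Sigma\alpha^*=R\one$ and $\one^\top\alpha^*=1$, every $\alpha$ with
$\one^\top\alpha=1$ satisfies
\[
\alpha^\top\Sigma\alpha=R+(\alpha-\alpha^*)^\top\Sigma(\alpha-\alpha^*).
\]

(ii) We may assume $\Var(T)<\infty$, as otherwise both sides are infinite. Put
\[
f=C\alpha^*,\qquad Z=X^*-a_x=\eps^\top f,\qquad h=Sf=\E(\eps Z).
\]
Then $C^\top h=\Sigma\alpha^*=R\one$. By Lemma~\ref{Lem:potential}, for every
real $\tau$,
\begin{equation}\label{eq:line}
a+\tau h\ \text{ is additive, with entry }\ a_x+\tau R\ \text{ at }x.
\end{equation}
As $\Var(T-X^*)=\Var(T)-2\Cov(T,Z)+R$, it remains to show that $\Cov(T,Z)=R$.

\smallskip
\emph{Case (a).} We have $S^{-1}h=f$ and $h^\top f=R$. So the density of
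$b+\tau h$ divided by the density of $b$, evaluated at $b$, is
$\exp(\tau Z-\tau^2R/2)$. By \eqref{eq:line} and unbiasedness,
\[
a_x+\tau R=\E\,T(b+\tau h)=\E\bigl(T\,e^{\tau Z-\tau^2R/2}\bigr).
\]
Differentiating at $\tau=0$ gives $R=\E(TZ)=\Cov(T,Z)$. This is permitted because
for $|\tau|\le1$ the derivative of the integrand is bounded by
$|T|(|Z|+R)e^{|Z|}$, a product of two square-integrable variables.

\smallskip
\emph{Cases (b) and (c).} Divide $\Omega$ into $k$ blocks $J$: the single
positions in case (b), and the one block $\Omega$ in case (c). In both cases the
subvectors $\eps_J$ are independent, and $T$ is unbiased under every noise with
independent blocks. For $y\in\R^J$, let $g_J(y)$ be the mean of $T-a_x$ when
$\eps_J$ is replaced by $y$.

For each block choose a random vector $\eta_J$ with finitely many values and mean
$h_J$. For $0<\tau<1$, replace each $\eps_J$ by $\eta_J$ with probability $\tau$,
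with all choices and all vectors independent. The new data have mean $a+\tau h$,
independent blocks, and finite variances that are at least $(1-\tau)\sigma_e$. By
\eqref{eq:line}, $T$ is integrable on these data, with mean $a_x+\tau R$.
Conditioning on the set $K$ of replaced blocks gives
\[
\tau R=\sum_K\tau^{|K|}(1-\tau)^{k-|K|}\,\mu_K ,
\]
where the conditional means $\mu_K$ of $T-a_x$ are finite and do not depend on
$\tau$. Here $\mu_\emptyset=0$ and $\mu_{\{J\}}=\E\,g_J(\eta_J)$. (Each $g_J(y)$
exists and is finite, since $\eta_J$ may be taken uniform on $\{y,2h_J-y\}$.)
Comparing the coefficients of $\tau$, we find
\begin{equation}\label{eq:coef}
\sum_J\E\,g_J(\eta_J)=R\qquad\text{for every choice of the }\eta_J .
\end{equation}

This forces each $g_J$ to be linear. Indeed, let $w=\lambda y+(1-\lambda)z$ with
$y,z\in\R^J$ and $0\le\lambda\le1$, and let $\eta_J$ put mass $1/2$ on each of
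$w$ and $2h_J-w$. Splitting the first of these masses between $y$ and $z$, in the
ratio $\lambda:(1-\lambda)$, preserves the mean. With the other blocks unchanged,
\eqref{eq:coef} gives $g_J(w)=\lambda g_J(y)+(1-\lambda)g_J(z)$, so $g_J$ is
affine. By independence of the blocks, $g_J(\eps_J)=\E(T-a_x\mid\eps_J)$. Taking
means gives $g_J(0)=0$.

Now condition on each block, use linearity, and apply \eqref{eq:coef} with
$\eta_J=h_J$:
\[
\Cov(T,Z)=\sum_J\E\bigl(g_J(\eps_J)\,\eps_J^\top f_J\bigr)
=\sum_J g_J\bigl(\E(\eps_J\eps_J^\top)f_J\bigr)=\sum_J g_J(h_J)=R.
\]
This completes the proof.\eop

\medskip
It follows that $R$ is the best guarantee that an unbiased method can give from
the mask and the variances alone.

\begin{Cor}\label{Cor:apriori}
Let $T$ be unbiased under all uncorrelated noises with the given variances
$\sigma$. For every $a$, the supremum of $\Var(T)$ over these noises is at least
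$R$, and for $T=X^*$ it equals $R$. If instead $s$ and $t$ lie in different
components of $G$, no estimator is unbiased under any noise.
\end{Cor}
{\it Proof:} One of these noises is Gaussian, so the first claim follows from
(i) and (ii)(a). For the second, let $\varphi$ be the indicator function of the
component of $t$. The additive matrix $d_{ij}=\varphi(j)-\varphi(i)$ vanishes on
$\Omega$ and has $d_x=1$. So $a$ and $a+d$ produce the same data but differ at
$x$.\eop

\begin{Rem}\label{Rem:variants}\rm
The theorem does not depend on our two conventions.

(i) \emph{Generic matrices.} Suppose unbiasedness is required only outside a
fixed null set of additive matrices. By Fubini's theorem, for almost every $a$ it
then holds at $a$ and at $a+\tau h$ for almost every $\tau$. This suffices both
for the derivative and for the comparison of coefficients, so the theorem holds
for almost every $a$.

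(ii) \emph{Simple paths.} The vector $f$ has the row and column sums of a path,
so it is a unit flow from $s$ to $t$. Since
$\sigma_{ij}f_{ij}=\varphi(j)-\varphi(i)$, with $\varphi$ as in
Lemma~\ref{Lem:potential}, it flows towards larger $\varphi$ and has no directed
cycle. Removing directed paths one at a time writes $f$ as a convex combination
of simple paths from $s$ to $t$. Part (i) of the theorem holds, with the same
proof, for any nonempty independent set of paths. Hence a maximal independent set
of simple paths gives the same $X^*$ and $R$.
\end{Rem}

\section{Examples}

Read without qualification, the assertion of \citet{KT13} would give
$\Var(T)\ge R$ for every unbiased $T$ and each individual noise in
Assumption~\ref{Ass:model}. That statement is false, so hypotheses such as those
of Theorem~\ref{Thm:main}(ii) cannot be avoided. The use of quadratic terms to
beat least squares goes back to \citet{And62}; see also \citet{PP22}. In both
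examples all $\sigma_e$ equal $1$, and
\[
D=b_{11}-b_{12}-b_{21}+b_{22}=\eps_{11}-\eps_{12}-\eps_{21}+\eps_{22}.
\]

\subsection{Uncorrelated but dependent noise}
In a $(2\times5)$ matrix, observe the first four columns and the target
$x=(1,5)$. Every path has $c_{15}=1$, so $X^*=b_{15}$ and $R=1$. Define $D'$ like
$D$, using columns $3$ and $4$. The polynomial
\[
T=b_{15}-DD'/4
\]
is unbiased under every uncorrelated noise, whatever its variances, because $D$
and $D'$ involve disjoint entries.

Let the noise in the first four columns consist of independent uniform signs, and
set $\eps_{15}=DD'/4$. This variable has mean $0$ and variance $1$. It is
uncorrelated with each sign, since one of the factors $D,D'$ is centered and
independent of that sign and the other factor together. Thus
Assumption~\ref{Ass:model} holds. Yet $T=a_{15}$ identically, so $\Var(T)=0<R$.

\subsection{Independent but skewed noise}
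Observe all of a $(2\times2)$ matrix, and let $x=(1,1)$. The unbiased path
estimators are $b_{11}-\theta D$, with variance $1-2\theta+4\theta^2$. Hence
$X^*=b_{11}-D/4$ and $R=3/4$. The estimator
\[
T=X^*-\lambda(D^2-4)
\]
is unbiased under every uncorrelated noise with unit variances. Let the $\eps_e$
be independent and bounded, each with third moment $\kappa>0$. The coefficients
of $X^*$ sum to $1$, so $\Cov(X^*,D^2)=\kappa$, and
\[
\Var(T)=R-2\lambda\kappa+\lambda^2\Var(D^2)<R
\]
for small $\lambda>0$. In case (b) it is therefore not enough to ask for
unbiasedness at the given variances only.

\section{Conclusion}
The equation $\Sigma\alpha^*=R\one$ yields both parts of the theorem. As a normal
equation, it identifies the best average over paths. Written as
$C^\top h=R\one$, it says that the covariances between this average and the
observations form an additive matrix. An unbiased estimator must follow the true
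entry when the matrix moves in that direction. In each case of
Theorem~\ref{Thm:main}, this fixes its covariance with the path estimator, and
the lower bound follows.

\end{document}
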